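# Reordering reconciles makespan and working memory in fine-grained sparse Cholesky factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tasks of a sparse Cholesky factorization form a tree, and a parallel traversal of this tree may need far more memory than a sequential one. Eyraud-Dubois, Marchal, Sinnen and Vivien proved that, for general trees of indivisible tasks, makespan and peak memory cannot both be approximated within constant factors. We study the factorization itself, when scalar operations are scheduled individually and the matrix may be reordered. Our model has $p$ processors, static schedules and free communication. Memory counts intermediate values, but not the input matrix, the finished factor or index data.

Consider any symmetric positive definite matrix of order $n$, and any ordering with work $W$, elimination tree height $h$ and sequential working storage $S$. We compute in polynomial time a reordering, which multiplies each column count by less than 6, and a schedule with makespan $O(W/p+h+\log n)$ and peak memory at most $S+9p$. We then optimize over all orderings. If the graph of the matrix is connected, one schedule has both a makespan within a constant factor of that of every elimination schedule, and a peak memory $O(M^*+p)$. Here $M^*$ is the least memory of the sequential multifrontal method over all assembly trees. This second result is existential: its construction takes optimal orderings and an optimal assembly tree as input.

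**Keywords:** scheduling, memory usage, multi-criteria optimization, sparse Cholesky factorization, tree contraction.

## 1 Introduction

The multifrontal method factors a sparse matrix by traversing an assembly tree. Each node produces an update matrix, which stays in memory until the parent consumes it. A sequential traversal can be arranged so that few of these matrices coexist. A parallel traversal opens many subtrees at once, and its memory may grow in proportion to the number of processors. Is this growth a necessary price for speed?

Eyraud-Dubois, Marchal, Sinnen and Vivien [10] studied this question for trees of indivisible tasks on $p$ processors. They proved that no algorithm approximates both the makespan and the peak memory within constant factors. With arbitrary weights, the product of the two ratios is at least $p$. Their heuristics that respect a memory limit guarantee only the ratio $p$ for the makespan. They conclude by asking for models closer to real factorizations, with parallel tasks and with distributed memory.

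We follow this direction and use two freedoms of a solver: a front can be shared among processors, and the tree can be changed by reordering the matrix. Neither gives an immediate answer. Parallelism inside the fronts does not help when the fronts are small. Reordering for parallelism adds fill and can enlarge even the sequential memory. For a tridiagonal matrix, for instance, cyclic reduction replaces a stack of constant size by a stack of logarithmic size.

We prove that the two freedoms together suffice, for every sparsity pattern. Our contributions, all in the scalar model of Section 3, are the following.

- **Linear speedup with nine extra words per processor.** Given an ordering with work $W$, height $h$ and working storage $S$, we compute a reordering and a schedule with memory at most $S+9p$ and makespan $O(W/p+\min\{W^{1/3},h+\log n\})$. Each column count grows by a factor less than 6 (Theorem 1).
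- **Work and memory do not conflict.** Given one ordering with small work and an unrelated assembly tree with small sequential memory, we compute an ordering that matches both within constant factors (Theorem 2).
- **A simultaneous approximation over all orderings.** For a matrix with a connected graph, some schedule has optimal makespan up to a constant factor and memory $O(M^*+p)$, where $M^*$ is the optimal sequential multifrontal memory. More generally, we determine the best makespan for every memory limit above $M^*$, up to constant factors in both objectives (Theorem 3 and Corollary 3).
- **Distributed memory.** If communication has unit cost and allows multicast, each processor needs only a fraction $1/p$ of the total memory, plus $O(1)$ words (Theorem 4).

These results do not apply to a fixed tree of indivisible tasks, where the lower bounds of [10] stand. The hidden constants are absolute but large, and we have not tried to optimize them.

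Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the scheduling algorithm. Section 5 optimizes over all orderings, and Section 6 treats distributed memory.

## 2 Background and Related Work

### 2.1 Sparse matrix factorization

Elimination trees and the multifrontal method are surveyed by Liu [14, 15], who also found a memory-optimal sequential traversal of a given tree [13]. Choosing the ordering is harder: minimizing the work [16] and minimizing the height [19] are NP-hard. For parallel solvers, Agullo et al. [2] map a given tree onto the processors under a memory constraint, serializing subtrees when necessary.

### 2.2 Scheduling with limited memory

There are two classical kinds of memory guarantee for parallel schedules. The first is $p$ times the sequential memory. It holds for work stealing on fully strict computations [7] and for the ParSubtrees heuristic of [10]. The second is due to Blelloch, Gibbons and Matias [6]. By giving priority to the sequential order, they obtain linear speedup with additional memory $O(pD)$ on a fine-grained computation of depth $D$. For a factorization, $D$ is at least the height of the elimination tree. Theorem 1 removes the factor $D$, at the price of reordering.

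Like [6] and the ParInnerFirst heuristic of [10], our algorithm admits work in a sequential order. Later studies consider dynamic memory booking on trees [5] and peak memory on more general graphs [11, 12]. In all of them the task graph is fixed.

### 2.3 Tree contraction and parallel orderings

Restructuring a tree computation to expose parallelism goes back to Brent [9]. Our elementary moves are weighted forms of the rake and compress operations of Miller and Reif [17].

Agrawal, Klein and Ravi [1] approximate fill, work and height together by nested dissection, with factors that depend on $n$ and on the degree. Aspvall [4] showed that exactly minimum height can force more than a constant factor of extra fill. The closest work on reordering is that of Bornstein, Maggs, Miller and Ravi [8]. For a chordal graph, they obtain a height within $O(\log^3 n)$ of optimal, with a constant factor in fill and work. These studies do not bound the working memory of a parallel execution.

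## 3 Model and objectives

### 3.1 Application model

Let $A$ be a symmetric positive definite matrix of order $n$, and let $G=(V,E)$ be its graph. To *eliminate* a vertex is to make its neighbors pairwise adjacent and then remove it. Fix an ordering $\sigma$, and identify the vertices with $1,\dots,n$.

Let $\Sigma_v$ be the set of neighbors of $v$ when it is eliminated. The *column* of $v$ is $B_v=\{v\}\cup\Sigma_v$, and its *column count* is $\mu_v=|B_v|$. The filled graph $G^+$ joins each $v$ to $\Sigma_v$. In the *elimination tree* $T$, which is a forest if $G$ is disconnected, the parent of $v$ is $\min\Sigma_v$. We use three standard facts [14, 20].

- **(E1)** For $u>v$, we have $u\in\Sigma_v$ if and only if $G$ contains a path from $v$ to $u$ whose inner vertices are all smaller than $v$.
- **(E2)** $\Sigma_v\subseteq B_{\mathrm{parent}(v)}$. Hence $\Sigma_v$ consists of ancestors of $v$, and the largest vertex of a connected set is an ancestor of its other vertices.
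- **(E3)** Each $B_v$ is a clique of $G^+$. In any clique of $G^+$, the $i$-th largest vertex has column count at least $i$.

The *factor size* and the *work* of $\sigma$ are
$$\mathrm{nnz}(\sigma)=\sum_v\mu_v,\qquad W(\sigma)=\sum_v\mu_v^2 .$$
The *height* $h(\sigma)$ is the largest number of vertices on a path from a leaf to a root of $T$.

A *position* is an unordered pair of vertices, possibly equal. Let $\mathcal A_t$ be the set of positions $\{i,j\}$ with $i,j\ge t$ and $i,j\in B_u$ for some $u\le t$. These are the entries that a sequential right-looking factorization holds while it eliminates $t$. The *working storage* of $\sigma$ is $S(\sigma)=\max_t|\mathcal A_t|$.

**Assembly trees.** An *assembly tree* of $G$ is a rooted forest in which each node $x$ has a set $P_x$ of *pivots* and an *update set* $\Sigma_x$ disjoint from $P_x$. The pivot sets partition $V$ and may be empty. The *front* of $x$ is $F_x=P_x\cup\Sigma_x$. We require:

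- **(A1)** $\Sigma_x\subseteq F_{\mathrm{parent}(x)}$, and $\Sigma_x=\emptyset$ if $x$ is a root.
- **(A2)** Every edge of $G$ lies in some front.

The elimination tree, with $P_v=\{v\}$, is an example. The definition and (E1) have two consequences.

- **(A3)** A vertex of $F_z$ is a pivot of $z$ or of an ancestor of $z$, and it belongs to all the fronts in between.
- **(A4)** Let $\Pi_x$ be the set of pivots in the subtree of $x$. All neighbors of $\Pi_x$ outside $\Pi_x$ lie in $\Sigma_x$. So, in any ordering that places $\Pi_x$ before $\Sigma_x$, the columns of the vertices of $\Pi_x$ lie in $\Pi_x\cup\Sigma_x$.

A *traversal* processes the nodes one at a time, children before parents. While $x$ is processed, the memory holds $|F_x|^2$ words for its front. It also holds $|\Sigma_y|^2$ words for each earlier node $y$ whose parent is not earlier than $x$. These are the weights that [10] uses for assembly trees. We write $M_{seq}$ for the peak of a traversal, and $M^*$ for its minimum over all assembly trees and traversals.

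**Lemma 1.** *If $\sigma$ lists the pivots in the order of a traversal, then $S(\sigma)\le M_{seq}$.*

*Proof.* Let $t$ be a pivot of $x$, and let $u\le t$. Among the node of $u$ and its ancestors, let $y$ be the highest one processed no later than $x$. By (A4), the vertices of $B_u$ that are at least $t$ lie in $F_x$ if $y=x$, and in $\Sigma_y$ otherwise. In both cases the corresponding matrix is in memory while $x$ is processed. ∎

### 3.2 Platform model and objectives

There are $p$ identical processors with a shared memory. In one *step*, each processor may perform one operation on at most three operands: a copy, a sum, a quotient, or $-xy/z$. An operand is an entry of $A$ or a stored value. Several processors may read the same operand. A result is stored or sent to a write-only output.

An *elimination schedule* chooses an ordering and computes the corresponding factorization $LDL^T$ by the classical formulas
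$$c_{iv}=A_{iv}-\sum_{u<v:\ i,v\in B_u}\frac{c_{iu}c_{vu}}{c_{uu}}\quad(i\in B_v),\qquad D_{vv}=c_{vv},\qquad L_{iv}=\frac{c_{iv}}{c_{vv}} .$$
Each term and each output is produced by an operation of its own. Terms may be added in any order and grouping. The schedule is computed in advance from $G$. We have two objectives.

- **Makespan:** the number $C_{\max}$ of steps.
- **Memory:** the maximum, over all steps, of the number of results of the step plus the number of earlier values that are still needed.

As in [10], the input, the finished output and the description of the schedule are not counted. The following bounds correspond to Lemma 1 of [10].

**Lemma 2.** *An elimination schedule with ordering $\sigma$ and memory $M$ satisfies*
$$C_{\max}\ge \frac{W(\sigma)}{2\min\{p,M\}}\qquad\text{and}\qquad C_{\max}\ge h(\sigma).$$
*If $G$ is connected, then also $C_{\max}\ge\log_3 n$.*

*Proof.* Column $v$ gives $\mu_v(\mu_v-1)/2$ terms and $\mu_v$ outputs. So there are at least $W(\sigma)/2$ operations, and a step performs at most $\min\{p,M\}$ of them. For each child $u$ of $v$, the value $c_{vv}$ needs a term computed from $c_{uu}$. This gives the second bound. It also shows that, if $G$ is connected, $c_{nn}$ is computed from all $n$ diagonal entries of $A$. ∎

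## 4 Memory-bounded scheduling

This section proves our first result.

**Theorem 1.** *Let $\sigma$ be an ordering with work $W$, height $h$, working storage $S$ and largest column count $\omega$. For every $p\ge1$, one can compute in polynomial time a new ordering and an elimination schedule for it such that:*

1. *each vertex $v$ has a new column count less than $6\mu_v$;*
2. *the memory is at most $S+9p$;*
3. *the makespan is $O\big(W/p+\min\{W^{1/3},\ h+\log n,\ \omega\log 2n\}\big)$.*

Throughout the section, vertices are numbered by $\sigma$, and $\mu_v$, $B_v$ and $\Sigma_v$ refer to $\sigma$.

### 4.1 Contracting a window of the tree

The algorithm maintains an assembly tree of the current elimination graph, starting from $T$. It admits vertices in the order $\sigma$, and contracts the admitted part of the tree in rounds.

Each node is named after a vertex $x$ and keeps the update set $\Sigma_x$ for as long as it exists. The pivots of $x$ are always at most $x$, the vertices of $\Sigma_x$ are larger than $x$, and names increase towards the root. The *rank* $r_x$ is the least power of two that is at least $\max\{1,|\Sigma_x|\}$.

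A counter $a$ starts at 0. Vertices and nodes numbered at most $a$ are *admitted*. For a vertex $v$ not yet eliminated, let $\varphi_v$ be the size of the front in which $v$ is a pivot. The *load* $\Lambda$ is the sum of the $\varphi_v$ over the admitted vertices not yet eliminated.

A pivot of $x$ is *free* if it lies in the update set of no child of $x$. An admitted node is:

- *ready* if it has a free pivot;
- *empty* if it is a leaf without pivots;
- a *link* if it has exactly one child and no free pivot.

Every other admitted node has at least two children. Let $x$ and $y$ be links, where $y$ is the parent of $x$ and $z$ is the child of $x$. The pair $(x,y)$ is *mergeable* if
$$r_x\ge\max\{r_z,r_y\}.$$
To merge it, we add $P_x$ to $P_y$, remove $x$, and make $z$ the child of $y$.

> **Algorithm 1: WindowContract$(\sigma,p)$.** Repeat the following round until no node is left.
>
> 1. While $\Lambda\le p$ and $a<n$, increase $a$ by one.
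> 2. Based on the resulting state, do the following simultaneously.
>    - Each ready node eliminates its smallest free pivot.
>    - Among the $m$ empty children of each node, delete the $\lceil m/2\rceil$ with the smallest names. Delete every empty root.
>    - Merge a maximal set of disjoint mergeable pairs.

By (A3), a free pivot belongs to only one front. By (A2), this front contains all its neighbors, and so all the fill it creates. The pivots of a round are therefore nonadjacent and can be eliminated in any order. A merge replaces two fronts by their union. The front of a deleted node is contained in that of its parent, or is empty.

Hence (A1) and (A2) are preserved. Moreover, vertices that once shared a front continue to do so until one of them is eliminated. Every round eliminates a vertex or removes a node, since there is always an admitted leaf.

The number of children of a node never increases. A node $x$ with at least two children has thus never taken part in a merge. Its only pivot is $x$, which lies in the update sets of its children. Consequently, *a ready node has at most one child*.

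**Lemma 3.** *If $\varphi_v=f$ at some time, then $\varphi_v<6f$ at all later times.*

*Proof.* Let $k<2f$ be the least power of two that is at least $f$. The node holding $v$ and its children have their update sets inside its front, so their ranks are at most $k$.

Suppose that this node takes part in a merge $(x,y)$, and let $z$ be the child of $x$. Then $x$ is this node or its child, so $r_x\le k$. Hence $r_z,r_y\le k$, and the property of the ranks is preserved. Links have no free pivots, so the new front lies in $\Sigma_z\cup\Sigma_x\cup\Sigma_y$. Its size is at most $3k<6f$. Outside merges, fronts only shrink. ∎

Initially $\varphi_v=\mu_v$. This proves item 1 of Theorem 1.

### 4.2 The number of rounds

A large front may stay idle while it waits for small descendants, so a single round need not do much work. We show that, on average, a round does work proportional to its load.

Each vertex $v$ gives two *events*: its elimination, and the removal of the node named $v$. Both have *size* $\mu_v$, so the squares of all sizes add up to $2W$. Let $e_t(b)$ be the number of events of round $t$ that belong to vertices at most $b$.

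**Lemma 4.** *Consider the state after the admissions of round $t$. Let $b\le a$, $j\ge1$ and $e=e_t(b)$.*

1. *The sum of $\max\{1,|\Sigma_x|\}$ over the nodes $x\le b$ with $|\Sigma_x|\le j$ is at most $36je$.*
2. *At most $37je$ vertices $v\le b$ are not yet eliminated and have $\varphi_v\le j$.*
3. *From round $t$ on, the vertices at most $b$ have at most $\theta je$ events of size at most $j$, where $\theta=258$.*

*Proof.* Call the nodes $x\le b$ *old*. Descendants of old nodes are old. Suppose that $e_1$ old nodes are ready, $e_2$ are deleted, and $e_3$ merge into their parents. Then $e_1+e_2+e_3\le e$.

Deletions favor small names, so at most $2e_2$ old nodes are empty. Hence there are at most $e_1+2e_2$ old leaves, and at most as many old nodes with two or more children. Call an old node *special* if it is not a link or if it takes part in a merge. The number of special nodes is at most $2(e_1+2e_2)+2e_3\le4e$.

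The other old nodes form maximal upward paths $x_1,\dots,x_m$. The child $x_0$ of $x_1$ is special, so there are at most $4e$ such paths. Since the set of merged pairs is maximal,
$$r_{x_i}<\max\{r_{x_{i-1}},r_{x_{i+1}}\}\qquad(1\le i<m).$$
Thus, as soon as the ranks along the path fail to decrease, they increase strictly. Each rank occurs at most twice.

A node with $|\Sigma_x|\le j$ has rank less than $2j$, and the powers of two below $2j$ add up to less than $4j$. So a path contributes at most $8j$ to the sum in item 1. A special node contributes at most $j$. This proves item 1.

For item 2, let $v\le b$ be a pivot of $x$, with $|F_x|\le j$. If $v$ is not free, then $v\in\Sigma_z$ for a child $z$ of $x$. Here $z<v\le b$ and $|\Sigma_z|\le j$, so item 1 allows at most $36je$ such vertices. If $v$ is free, then $x$ eliminates a vertex at most $b$ in this round. There are at most $e$ such nodes $x$, each with at most $j$ pivots.

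For item 3, at most $36je$ nodes $x\le b$ with $\mu_x\le j$ remain, by item 1. A vertex with $\mu_v\le j$ has $\varphi_v<6j$, so at most $222je$ such vertices remain, by item 2. ∎

Item 3 also holds for $0<j<1$, since every size is at least 1. We now combine its instances for different $j$, in the manner of Nash's proof of heat kernel decay [18]. For an integer $k\ge1$, let $\tau_k=6\theta k$.

**Lemma 5.** *Suppose that $b$ is admitted by round $t_0$, and let $t_0+\tau_k\le t_1\le\infty$. Let $Z$ be the sum of $\min\{1,s/k\}^3$ over all events of the rounds in $[t_0,t_1)$, where $s$ is the size of the event. Then*
$$\sum_{t_0+\tau_k\le t<t_1}e_t(b)\le2Z .$$

*Proof.* Let $R(t)=\sum_{t\le t'<t_1}e_{t'}(b)$, and suppose that $R(t_0+\tau_k)>2Z$. Then $Z>0$. For $t_0\le t<t_0+\tau_k$, set
$$j=k\,\big(2Z/R(t)\big)^{1/3}<k .$$
At most $Z(k/j)^3=R(t)/2$ events of the interval have size larger than $j$. Lemma 4 therefore gives $R(t)/2\le\theta j\,e_t(b)$. Since $R(t+1)=R(t)-e_t(b)$, the convexity of $x^{-1/3}$ yields
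$$R(t+1)^{-1/3}-R(t)^{-1/3}\ \ge\ \frac{e_t(b)}{3R(t)^{4/3}}\ \ge\ \frac1{6\theta k\,(2Z)^{1/3}} .$$
Summing over these $\tau_k$ rounds gives $R(t_0+\tau_k)^{-1/3}\ge(2Z)^{-1/3}$, a contradiction. ∎

**Lemma 6.** *Let $\Lambda_t$ be the load after the admissions of round $t$. Then $\sum_t\Lambda_t=O(W)$.*

*Proof.* The sum has one contribution $\varphi_v$ for each pair $(v,t)$ such that $v$ is admitted and not yet eliminated in round $t$. The *scale* of this pair is the least power of two $k\ge\varphi_v$. By Lemma 3, $k<12\mu_v$.

For each scale $k$, divide the rounds into epochs of length $\tau_k$. A pair $(v,t)$ of scale $k$ is *recent* if $v$ was admitted in the epoch of $t$ or in the preceding one. For fixed $v$ and $k$ there are at most $2\tau_k$ recent pairs. Their total contribution is at most
$$\sum_v\ \sum_{k<12\mu_v}2\tau_k\,k=O(W),$$
where $k$ ranges over powers of two.

Now consider the other pairs of scale $k$ in an epoch $[t_0+\tau_k,t_0+2\tau_k)$. Let $b$ be the value of $a$ in round $t_0$. All these pairs have $v\le b$, so by Lemma 4 at most $37k\,e_t(b)$ of them belong to round $t$. By Lemma 5, with $t_1=t_0+2\tau_k$, they contribute at most $74k^2Z$.

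For each scale, an event lies in at most two of the intervals $[t_0,t_1)$. An event of size $s$ is therefore charged at most
$$148\sum_k k^2\min\{1,s/k\}^3=148\Big(\sum_{k\le s}k^2+\sum_{k>s}\frac{s^3}{k}\Big)=O(s^2).$$
These charges add up to $O(W)$. ∎

**Lemma 7.** *The number of rounds is $O\big(W/p+\min\{W^{1/3},\ h+\log n,\ \omega\log2n\}\big)$.*

*Proof.* Let $t^*$ be the first round in which $a$ reaches $n$. Every earlier round has $\Lambda_t>p$, so there are $O(W/p)$ of them by Lemma 6. We bound the remaining rounds in three ways.

First, apply Lemma 5 with $t_0=t^*$, $t_1=\infty$, $b=n$ and $k=\lceil W^{1/3}\rceil$. Since $\min\{1,x\}^3\le x^2$, we have $Z\le2W/k^2\le2k$. After $\tau_k$ rounds at most $4k$ events remain, and every round has an event.

Second, let $d(x)$ be the sum of $1+|P_z|$ over $x$ and its ancestors $z$. The maximum of $d$ is initially at most $2h$ and never increases. Hence $\Psi=\sum_{x\text{ leaf}}2^{d(x)}$ is at most $n4^h$. From round $t^*$ on, each round at least halves $\Psi$, for the following reasons.

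- A ready leaf loses a pivot.
- Empty siblings have the same value of $d$, and at most half of them survive.
- A new leaf appears only when an only child is deleted, and it has a smaller value of $d$ than that child had.

So $O(h+\log n)$ rounds suffice.

Third, by Lemma 4 with $j=\omega$, each round performs at least a fraction $1/(\theta\omega)$ of the remaining events. There are $2n$ events in all. ∎

### 4.3 From rounds to operations

Many pivots of a round may update the same position, and there is no time to finish all the resulting sums. For each position $\{i,j\}$, we therefore keep a list of $q_{ij}$ stored terms. Their sum with $A_{ij}$ is the current entry.

The *surplus* is $\sum\max\{q_{ij}-1,0\}$. A *halving pass* adds the terms of each position in pairs, which replaces $q_{ij}$ by $\lceil q_{ij}/2\rceil$. Its number of operations is at most the surplus, and it at least halves the surplus. A round is executed as follows.

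1. For each vertex $v$ eliminated in the round and each $i$ in its new column, replace the terms of $\{i,v\}$ by the value $c_{iv}$. Output the column.
2. Produce the terms $-c_{iv}c_{jv}/c_{vv}$, for all current neighbors $i,j$ of these vertices $v$, in batches of $p$. Follow each batch by a halving pass.
3. Discard the values $c_{iv}$ and make three more halving passes.

The surplus is at most $p$ before each batch and at most $2p$ at all times. Thus a halving pass takes at most two steps. The next lemma shows that each $c_{iv}$ costs a single operation.

**Lemma 8.** *If $v$ is eliminated in a round, then $q_{iv}\le2$ at the start of that round, for every $i$.*

*Proof.* Let $g_v$ be the number of nodes $z$ such that $v$ lies in the front of $z$ or of its parent. A free pivot has $g_v\le2$, because it lies in one front and a ready node has at most one child. We show by induction that $q_{iv}\le g_v$ at the start of every round.

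Consider a round in which $v$ is not eliminated, and let $g'_v$ be the new value. We claim that $g_v\le3g'_v$. To see this, map the nodes counted by $g_v$ to nodes counted by $g'_v$.

- A surviving node is mapped to itself.
- A node that merges into its parent is mapped to that parent.
- A deleted node has $v$ in the front of its parent. Deleted siblings are mapped injectively to their surviving empty siblings, with at most one exception. The exception is mapped to the parent, or to the node into which the parent merges.

No node has more than three preimages, which proves the claim.

The round adds at most $g_v$ terms to $\{i,v\}$. Before the last three passes, we thus have $q_{iv}\le2g_v\le6g'_v$. After them, $q_{iv}\le g'_v$. ∎

**Makespan.** Let $w$ be the sum of the squared new column counts of the vertices eliminated in a round. The round takes $O(1+w/p)$ steps. By Lemma 3, the values $w$ add up to at most $36W$. Lemma 7 now gives item 3 of Theorem 1.

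**Memory.** Consider a position $\{i,j\}$, with $i\le j$, that holds a value during a round. At some time it lay in the front of a node $x\le a$. There are two cases.

- If $i\ge a$, then $i,j\in B_x$, because the pivots of $x$ are at most $x$. So the position belongs to $\mathcal A_a$. There are at most $S$ such positions.
- If $i<a$, take a current front $F_z$ that contains $i$ and $j$. If $i\in\Sigma_z$, then $j\ge i>z$, so $j\in\Sigma_z$ as well. Moving upward, we find $j$ in the front where $i$ is a pivot. So there are at most $\sum_{i<a}\varphi_i$ such positions, the sum being over the vertices not yet eliminated. This sum was at most $p$ when $a$ was admitted. By Lemma 3, it is at most $6p$ now.

We add $2p$ words for the surplus and $p$ words for the results of the current step. The total is at most $S+9p$, which is item 2.

**Complexity.** There are at most $2n$ rounds and $O(W)$ operations, so the schedule is computed in polynomial time. This completes the proof of Theorem 1. ∎

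The theorem also handles a strict memory limit.

**Corollary 1.** *Let $G$ be connected, let $0<\varepsilon\le1$, and let $M\ge(1+\varepsilon)S(\sigma)+9$. One can compute in polynomial time a schedule, for a reordering of $\sigma$, with memory at most $M$. Its makespan is within a factor $O(1/\varepsilon)$ of that of every schedule with ordering $\sigma$ and memory at most $M$.*

*Proof.* Apply Theorem 1 with $\min\{p,\lfloor(M-S(\sigma))/9\rfloor\}$ processors. This number is $\Omega(\varepsilon\min\{p,M\})$. Compare with Lemma 2. ∎

A constant factor of extra work cannot be avoided in Theorem 1. When $G$ is a path, the natural ordering has work less than $4n$. In any ordering, the vertices eliminated as the current left end form a chain of the elimination tree, and so do those eliminated as the right end. An ordering of height $o(n)$ therefore has work at least $9n-o(n)$.

## 5 Joint minimization of both objectives

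Theorem 1 is relative to one ordering. But the ordering with the least work, the one with the least height and the one with the least memory may all differ. We now combine them.

### 5.1 A dissection lemma

Trade-offs between height and fill are an old subject (Section 2.3), and we claim no priority for that part of the following tool. We need it with a prescribed set of last vertices and with a storage bound, so we prove it in full.

**Lemma 9.** *Let $\sigma$ and $\pi$ be orderings of $G$, and let $X$ be an ordered set of vertices. Put $\bar h=|X|+2h(\pi)$. One can compute in polynomial time an ordering $\rho$ that ends with $X$ and satisfies*
$$\mathrm{nnz}(\rho)=O(\mathrm{nnz}(\sigma)+|X|^2),\qquad W(\rho)=O(W(\sigma)+|X|^3),$$
$$h(\rho)\le\bar h,\qquad S(\rho)\le\sqrt{\bar h\,W(\rho)} .$$

*Proof.* Let $T$, $B_x$ and $\mu_v$ refer to $\sigma$. Let $\kappa_v$ be the size of the largest set $B_x$ that contains $v$. We first show that
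$$\sum_v\kappa_v^\alpha\le2^\alpha\sum_v\mu_v^\alpha\qquad(\alpha=1,2).\tag{1}$$
Let $V_k=\{v:\kappa_v\ge k\}$. By (E3), each $v\in V_k$ has at least $\kappa_v-1$ neighbors in $G^+[V_k]$. This graph has at most $\sum_{V_k}(\mu_v-1)$ edges. Hence $\sum_{V_k}\kappa_v\le2\sum_{V_k}\mu_v$. Taking $k=1$ gives the case $\alpha=1$. Summing over all $k\ge1$ gives $\sum\kappa_v^2\le2\sum\kappa_v\mu_v$, and the Cauchy–Schwarz inequality gives the case $\alpha=2$.

**The ordering.** Let $\gamma=1200$. For each power of two $k$, we maintain a set $U_k$ of nodes of $T$, initially empty. A vertex $v$ is *$k$-marked* if $\kappa_v>k$ or if $v\in B_x$ for some $x\in U_k$.

We assign numbers from $n$ downward, starting with $X$. We then process the components of $G-X$ one after another. A *region* is a connected set $K$ to be processed. Its set $N(K)$ of outside neighbors is already numbered. If $|N(K)|\ge\gamma$, the *level* of $K$ is the power of two $k$ with $\gamma k\le|N(K)|<2\gamma k$.

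To process $K$, we number its last vertex according to $\pi$. If $K$ has level $k$, we also number a $k$-marked vertex of $K$, which may be the same vertex. We then process the components of the rest of $K$ recursively, one after another.

If a region $K$ of level $k$ has no $k$-marked vertex, we first create one as follows. The nodes $x$ with $B_x\cap K\ne\emptyset$ form a subtree $R$ of $T$, by (A2) and (A3). This subtree avoids $U_k$, and all its nodes satisfy $|B_x|\le k$. By (A3), each vertex of $N(K)$ is a node of $R$ or lies in the column of the root of $R$.

Discard from $N(K)$ the vertices outside $R$, and the $\gamma k/2$ vertices with the largest numbers. The remaining set $Q\subseteq R$ has at least $q_k=(\gamma/2-1)k$ elements. Add to $U_k$ a centroid of $Q$, that is, a node $x\in R$ such that each component of $T-x$ contains at most half of $Q$. The set $B_x$ meets $K$, so $K$ now has a $k$-marked vertex.

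**Factor size and work.** Let $\nu_v$ be the column counts of $\rho$, and let $Y_k=\{v:\nu_v>\gamma k/2\}$. By (E1), $N(K)$ is a clique of the filled graph of $\rho$. So $Q\subseteq Y_k$ by (E3). Consider the quantity
$$\sum_J\max\{|J\cap Y_k|-q_k/2,\ 0\},$$
where $J$ ranges over the components of $T-U_k$. It is initially at most $|Y_k|$.

An insertion into $U_k$ splits a component that contains $m\ge q_k$ elements of $Y_k$. Each part contains at most $m-q_k/2$ of them. Whether zero, one or several parts contain more than $q_k/2$, the parts contribute at most $m-q_k$ together. The quantity thus drops by at least $q_k/2$, and $|U_k|\le2|Y_k|/q_k$.

Each region of level $k$ numbers a different $k$-marked vertex. So the number of these regions is at most
$$|\{v:\kappa_v>k\}|+k|U_k|\ \le\ |\{v:\kappa_v>k\}|+\frac{4}{\gamma-2}|Y_k| .$$
By (E1), a vertex numbered in region $K$ has $\nu_v\le|N(K)|+2$. This is at most $3\gamma k$ at level $k$, and at most $\gamma+1$ if $K$ has no level. For $\alpha=1,2$, we obtain
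$$\sum_v\nu_v^\alpha\le|X|^{\alpha+1}+(\gamma+1)^\alpha n+\sum_k2(3\gamma k)^\alpha\Big(|\{v:\kappa_v>k\}|+\frac4{\gamma-2}|Y_k|\Big).$$
The terms involving $\kappa$ add up to $O(\sum\mu_v^\alpha)$ by (1). Also $\sum_k(\gamma k)^\alpha|Y_k|\le2\sum_v(2\nu_v)^\alpha$. So the terms involving $Y_k$ add up to at most
$$\frac{16\cdot6^\alpha}{\gamma-2}\sum_v\nu_v^\alpha\le\frac12\sum_v\nu_v^\alpha .$$
Moving them to the left-hand side proves the first two bounds.

**Height and storage.** Arrange $X$ in a chain. Arrange the vertices numbered in each region in a chain, placed below the chain of the enclosing region or of $X$. This gives a forest $T'$ of which $\rho$ is a postorder. By (E1), the column of a vertex in $\rho$ consists of the vertex and some of its ancestors in $T'$.

By (E2), the $\pi$-last vertices of nested regions form a strictly descending sequence in the elimination tree of $\pi$. So $T'$ has height at most $\bar h$, and $h(\rho)\le\bar h$.

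Finally, suppose that $i\le j$ lie in the column of $u$ in $\rho$, with $u\le t\le i$. Since $\rho$ is a postorder, $t$ is in the subtree of $i$ in $T'$. By (E3), $j$ is in the column of $i$. Hence $|\mathcal A_t|$ is at most the sum of the $\nu_i$ over $t$ and its ancestors. This sum is at most $\sqrt{\bar h\,W(\rho)}$ by the Cauchy–Schwarz inequality. ∎

Theorem 1 with $p=W(\sigma)$, together with Lemma 2, provides an ordering $\pi$ of height $O(W(\sigma)^{1/3})$. Using it in Lemma 9 gives the following.

**Corollary 2.** *Given $\sigma$ and an ordered set $X$, one can compute in polynomial time an ordering that ends with $X$ and has factor size $O(\mathrm{nnz}(\sigma)+|X|^2)$, work $O(W(\sigma)+|X|^3)$ and working storage $O(W(\sigma)^{2/3}+|X|^2)$.*

### 5.2 Work and memory

By Corollary 2, a subproblem with work $O(M_{seq}^{3/2})$ can be solved efficiently in memory $O(M_{seq})$. We cut a memory-efficient assembly tree into subproblems of this size. We follow the given traversal between the subproblems, and a work-efficient ordering inside them.

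**Theorem 2.** *Given an ordering $\sigma$, and any assembly tree of $G$ with a traversal of peak $M_{seq}$, one can compute in polynomial time an ordering $\rho$ with*
$$W(\rho)=O(W(\sigma)),\qquad\mathrm{nnz}(\rho)=O(\mathrm{nnz}(\sigma)),\qquad S(\rho)=O(M_{seq}).$$

*Proof.* Let $k=\lfloor\sqrt{M_{seq}}\rfloor$, so that every front has at most $k$ vertices. If $W(\sigma)\le k^3$, apply Corollary 2 with $X=\emptyset$. Assume now that $W(\sigma)>k^3$.

Give each vertex the weight $\min\{\mu_v,k\}^2$, where $\mu_v$ refers to $\sigma$. Let $w$ be the total weight. Then
$$k^3/3\ \le\ w\ \le\ \min\{W(\sigma),\ k\cdot\mathrm{nnz}(\sigma)\}.\tag{2}$$
For the lower bound, either $w=W(\sigma)$, or some column has more than $k$ vertices and (E3) gives $w\ge1^2+\dots+k^2$.

**Segments and blocks.** We may assume that the assembly tree has a single root, by adding a node with an empty front. The *skeleton* consists of the root and of the nodes whose subtree has pivots of total weight at least $k^3$. The other nodes form *pendant* subtrees, each of weight less than $k^3$. The weight of a skeleton node is that of its pivots and of its pendant subtrees.

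By (2), the skeleton has $O(w/k^3)$ leaves. So it splits into $O(w/k^3)$ upward paths in which every node but the lowest has exactly one skeleton child. Cut each path greedily into maximal *segments* that are single nodes or have weight at most $k^3$. Two consecutive segments weigh more than $k^3$ together, so there are $O(w/k^3)$ segments.

In a segment $x_1,\dots,x_m$, listed upward, let $x_i$ have the smallest update set. The *lower block* of the segment is $x_1,\dots,x_i$. If $i<m$, its *upper block* is $x_{i+1},\dots,x_m$. A block includes the pendant subtrees of its nodes.

We order the blocks by placing each lower block at the time of $x_1$ in the traversal, and each upper block at the time of $x_m$. Every block then comes after the blocks below it.

**Inside a block.** Let $x'$ and $x$ be the lowest and highest skeleton nodes of a block. Put $X=F_{x'}\cup\Sigma_x$, so that $|X|\le2k$. Let $I$ be the set of pivots of the block that are not in $X$. By (A3), a vertex of $I$ appears only in fronts of this block. Hence its neighbors lie in $I\cup X$.

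Each component of $G[I]$ has weight at most $k^3$. Indeed, either the whole segment has weight at most $k^3$, or it is a single node and the component lies in one pendant subtree. Group the components into *batches* of weight at most $2k^3$, all but one of which have weight at least $k^3$. Over all blocks, there are $O(w/k^3)$ batches.

Consider a batch $J$, and let $H=\{v\in J:\mu_v>k\}$. Then $|H|\le2k$. Order the graph $G[J\cup X]$ by $\sigma$. By (E1), its filled graph is a subgraph of $G^+$. The vertices of $J\setminus H$ contribute at most $2k^3$ to its work. By (E3), any column contains at most $k$ vertices of $J\setminus H$, and so at most $5k$ vertices in all. This ordering therefore has work $O(k^3)$ and factor size at most $\sum_{v\in J}\mu_v+20k^2$.

Apply Corollary 2 to this graph, with $H$ followed by $X$ as the last vertices. We obtain an order of $J$, followed by $X$, with work $O(k^3)$, factor size $O(\sum_{v\in J}\mu_v+k^2)$ and working storage $O(k^2)$.

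The ordering $\rho$ takes the blocks in turn. In each block, it lists the batches in the orders just found, and then the remaining pivots. There are at most $k$ remaining pivots, since they lie in $F_{x'}$.

**Factor size and work.** In $\rho$, the set $X$ comes after $J$ and contains all outside neighbors of $J$. By (E1), the columns of $J$ are the same in $G$ as in $G[J\cup X]$. By (A4), the columns of the remaining pivots lie in $X$. Summing over batches and blocks gives
$$W(\rho)=O(w),\qquad\mathrm{nnz}(\rho)=O(\mathrm{nnz}(\sigma)+w/k).$$
The first two bounds follow from (2).

**Working storage.** Let $t$ be a pivot of a block placed at the time of the node $x^*$. The current batch, if there is one, contributes $O(k^2)$ positions to $\mathcal A_t$. The other vertices of the current block contribute only positions inside $X$.

Call a completed block *pending* if its parent block is not completed. By (A4), each position contributed by an earlier block lies in $\Sigma_y$, where $y$ is the highest node of a pending block. Each segment contains at most one pending block.

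Let $x_1,\dots,x_m$ be such a segment. The traversal processes $x_1$ before $x^*$, and it does not process the parent of $x_m$ before $x^*$. Let $x_j$ be the highest node of the segment processed before $x^*$. Its update matrix is in memory while the traversal processes $x^*$.

If the pending block is the upper block, then $y=x_m=x_j$. If it is the lower block, then $|\Sigma_y|\le|\Sigma_{x_j}|$ by the choice of $x_i$. The pending blocks thus contribute at most $M_{seq}$ positions in total. Hence $|\mathcal A_t|\le M_{seq}+O(k^2)=O(M_{seq})$. ∎

### 5.3 Makespan and memory

**Theorem 3.** *Let $\sigma$ and $\pi$ be orderings of $G$, and let a traversal of some assembly tree of $G$ have peak $M_{seq}$. From these inputs and $p$, one can compute in polynomial time an elimination schedule with*
$$\text{makespan } O\!\left(\frac{W(\sigma)}p+h(\pi)+\log n\right)\qquad\text{and memory } O(M_{seq}+p).$$
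*Its ordering has work $O(W(\sigma))$ and factor size $O(\mathrm{nnz}(\sigma))$.*

*Proof.* Write $W=W(\sigma)$ and $h=h(\pi)$.

Suppose first that $W^{1/3}\le W/p+h$. Apply Theorem 1 to the ordering given by Theorem 2. The memory is $O(M_{seq})+9p$, and the makespan is $O(W/p+W^{1/3})=O(W/p+h)$.

Otherwise, $h<W^{1/3}$ and $p>W^{2/3}$. Lemma 9 with $X=\emptyset$ gives an ordering of height at most $2h$ and work $O(W)$. Its working storage is
$$O(\sqrt{hW})=O(W^{2/3})=O(p).$$
Theorem 1, applied to this ordering, gives memory $O(p)$ and makespan $O(W/p+h+\log n)$.

In both cases, each reordering multiplies the work and the factor size by at most a constant. ∎

Let $W^*$ and $h^*$ be the least work and the least height over all orderings of $G$.

**Corollary 3.** *Let $G$ be connected. For $p\ge1$ and an integer $M\ge M^*$, put*
$$C(p,M)=\frac{W^*}{\min\{p,M\}}+h^*+\log n .$$

1. *Every elimination schedule with memory at most $M$ has makespan $\Omega(C(p,M))$.*
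2. *Some elimination schedule with memory $O(M)$ has makespan $O(C(p,M))$.*
3. *Some elimination schedule with memory $O(M^*+p)$ has a makespan within a constant factor of that of every elimination schedule on $p$ processors, whatever its ordering and its memory.*

*Proof.* Item 1 follows from Lemma 2. For item 2, apply Theorem 3 to optimal inputs, with $\min\{p,M\}$ processors. For item 3, take $M=M^*+p$, and note that Lemma 2 gives the lower bound $\Omega(W^*/p+h^*+\log n)$ for any amount of memory. ∎

The additive term $p$ is necessary whenever the speedup is linear: by Lemma 2, a makespan $O(W^*/p)$ requires memory $\Omega(p)$. The term $M^*$ is the optimum of the sequential multifrontal method, which is the reference of [10] minimized over all trees. We do not claim that it is a lower bound for all scalar schedules.

Corollary 3 is an existence statement, since optimal inputs are hard to find. Theorem 3, however, accepts the output of any heuristics. For example, with Anand's $O(\log n)$-approximation of the height [3], it gives makespan $O(W(\sigma)/p+h^*\log n)$ in polynomial time.

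## 6 Distributed memory

Suppose now that each processor has a private memory. In one step, a processor may send $O(1)$ words and receive $O(1)$ words, and a word may be sent to several receivers at once. Entries of $A$ are still supplied to the processor that needs them. The following proof uses the edge-coloring argument familiar from routing in Clos networks.

**Theorem 4.** *A shared-memory schedule with makespan $C_{\max}$ and memory $M$ can be executed on this platform in $O(C_{\max})$ steps, with $M/p+O(1)$ words per processor.*

*Proof.* Whenever a value is read in a step and is needed again later, we store it anew. Each stored copy, which we call an *item*, is then fetched exactly once. A step fetches at most $3p$ items and stores at most $4p$.

List the items in the order in which they are stored, and cut the list into consecutive groups of $p$, the last of which may be smaller. Do the same for the order in which they are fetched. Regard each item as an edge between its two groups. This bipartite multigraph has maximum degree at most $p$. By König's theorem, it has a proper edge coloring with $p$ colors. We keep each item on the processor given by its color.

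The stores of a step meet at most five groups, and its fetches meet at most four. So each processor sends and receives $O(1)$ words per step.

Every full group has exactly one item of each color. After $s$ stores and $r$ fetches, a processor therefore holds at most $\lceil s/p\rceil-\lfloor r/p\rfloor$ items. Between steps, $s-r\le M$, so this is at most $M/p+2$. ∎

In particular, the schedule of Theorem 1 needs $S/p+O(1)$ words per processor, and the schedule of item 3 of Corollary 3 needs $O(M^*/p+1)$.

## 7 Conclusion

For general trees of indivisible tasks, makespan and memory cannot be approximated together. We have shown that sparse Cholesky factorization escapes this obstruction when it is scheduled at the level of scalar operations and may be reordered. Any given ordering can be parallelized with nine additional words per processor and a constant factor of extra work. For every matrix with a connected graph, an optimal makespan over all orderings is compatible, up to constant factors, with the best sequential multifrontal memory plus one word per processor.

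The main cost that our model omits is communication: the schedules may move a number of words proportional to their work. A version that operates on dense tiles, with one tile of extra memory per processor and a correspondingly smaller volume of communication, would be closer to existing solvers. It also remains to reduce the constants, and to find out whether $\Omega(M^*)$ is a lower bound on the memory of every elimination schedule.
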